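# Winner-Take-All as a Majority Vote: A Short Proof of Maass's Simulation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass showed that *one* $k$-winner-take-all gate, applied to positive weighted sums, can replace any two-layer threshold circuit. The simulation is exact for binary inputs, and for real inputs it is exact outside finitely many hyperplanes. We give a simpler, self-contained proof, which keeps his polynomial bounds for circuits of polynomial size with polynomially bounded integer weights.

- Once the weights of the output gate are integers, the simulation is the *single identity* $a\operatorname{sgn}t=|a|\operatorname{sgn}(at)$. The number $k$ is always half the number of competitors, rounded down.
- Positivity comes from adding *one common term* to all competitors. No step distinguishes positive from negative weights.

We also include short proofs of his two companion results. A single soft winner-take-all gate approximates any continuous $[0,1]$-valued function uniformly on a compact set, and a threshold circuit needs $\binom n2+n$ gates to compute winner-take-all on $\mathbb R^n$ if $n\ge3$.

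# 1 Introduction

The main result of [Maass, 1999] is that a single competitive stage can do the work of two layers of perceptrons. The proof given there is the simplest one that we know of. It has four steps:

1. The output weights are normalized to $\pm1$, with a reference to [Siu et al., 1995] for details.
2. Hidden gates with output weight $-1$ are replaced by complementary gates, and the output threshold is corrected.
3. The weights of each hidden gate are split by sign and reassembled into double sums that range over all hidden gates.
4. A chain of equivalences converts the corrected threshold into a value of $k$.

In section 2 we keep two of Maass's ideas: an integer weight is represented by repetition, and the answer is read off at one reference input. Steps 2 and 4 are replaced by one identity. Step 3 disappears, because its only effect is to add a common term to all competitors, and any term with sufficiently large coefficients will do. The proof cites no other result. It also covers binary inputs that lie on an exceptional hyperplane, a case that the original proof leaves implicit.

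The ingredients are elementary and have appeared separately. Majority votes of perceptrons are the committee machines of [Nilsson, 1965] and the parallel perceptrons of [Auer et al., 2008], who also point out the connection with winner-take-all. Replacing an integer weight $a$ by $|a|$ connections of weight $\operatorname{sgn}a$ is standard (see [Mayoraz, 1995]). Invariance under a common shift is a familiar way to obtain nonnegative weights for softmax (see [Chorowski and Zurada, 2015]). Order statistics of linear forms are studied as a circuit class in [DiCicco et al., 2024]. Our contribution is the shorter route to Maass's theorem.

Sections 3 and 4 treat the two theorems that [Maass, 1999] states without proof. They are proved in [Maass, 2000], whose full text we did not have at hand. As we recall it, that article uses the four steps above for the main theorem. It obtains the lower bound, as we do, from one gate for each pair of inputs together with the output gates. We claim no priority for the arguments in these two sections.

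# 2 Simulating Circuits with Digital Output

A *$k$-winner-take-all gate* receives real numbers $x_1,x_2,\dots$ and outputs one bit $b_i$ for each of them:

$$b_i=1\iff\text{fewer than $k$ inputs are strictly larger than }x_i .$$

As in [Maass, 1999], a *weighted sum* of $z=(z_1,\dots,z_m)$ may have a constant term. We call it *positive* if all its coefficients, including the constant term, are positive. A *threshold gate* outputs 1 if a linear combination of its inputs is at least its threshold, and 0 otherwise. In a *two-layer circuit*, $n$ hidden threshold gates read $z$, and one output threshold gate reads the hidden gates. Weights and thresholds are arbitrary reals.

**Theorem 1** ([Maass, 1999])**.** *Let $C$ be a two-layer threshold circuit with input domain $\{0,1\}^m$ or $\mathbb R^m$. There is a circuit $W$, made of one $k$-winner-take-all gate applied to positive weighted sums of $z$, whose last output bit equals $C(z)$*

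- *for every $z$, if the domain is $\{0,1\}^m$;*
- *for every $z$ outside finitely many hyperplanes, if the domain is $\mathbb R^m$.*

*In particular, every boolean function is computed by such a circuit $W$.*

**Remarks** (verified after the proof, which does not use them)

1. Suppose that the weights and thresholds of $C$ are integers of absolute value at most $w$.[1] Then $W$ needs at most $2(n+1)w+2$ weighted sums, with all coefficients in $\{1,\dots,4w+3\}$. Thus polynomial size and polynomial integer weights are preserved.
2. For real inputs the exceptional set cannot be dropped. The circuit $W$ must also be allowed to depend on the choice of domain.

**Proof of Theorem 1:** If the linear combination formed by a gate takes only finitely many values, lower its threshold slightly, so that it is never met with equality and the gate behaves as before. This applies to the output gate, and for binary inputs to all gates. Any other gate meets its threshold on one hyperplane, which we discard. Coding the hidden outputs by $\pm1$, we then have

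$$C(z)=1\iff\sum_{j=0}^n a_j\operatorname{sgn}L_j(z)>0 . \tag{1}$$

Here the $L_j$ are weighted sums with $L_j(z)\neq0$, and $L_0=1$ carries the constant term. The sum in (1) is nonzero for each of the $2^n$ sign patterns. Hence (1) persists if we move the $a_j$ to nearby rationals and clear denominators. So let the $a_j$ be integers, not all 0.

*Give the winner-take-all gate $|a_j|$ copies of $-a_jL_j(z)$ for each $j$, and $0$ as its last input.* If $p$ of the $N=\sum_j|a_j|$ copies are positive, the other $N-p$ are negative, and so

$$N-2p=\sum_{j=0}^n|a_j|\operatorname{sgn}\bigl(a_jL_j(z)\bigr)=\sum_{j=0}^n a_j\operatorname{sgn}L_j(z).$$

Thus $C(z)=1$ exactly when $p<N/2$, that is, when the last input wins for $k=\lceil N/2\rceil$.

Finally, add $M(1+z_1+\dots+z_m)$ to every input of the gate. This changes no comparison, and for large $M$ it makes all coefficients positive.

The claim about boolean functions follows, since a disjunctive normal form is a two-layer threshold circuit. ∎

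**Verification of Remark 1:** Every threshold that has to be lowered can be lowered by $\frac12$. After doubling, each $L_j$ has integer coefficients of absolute value at most $2w+1$. If the output gate has weights $\alpha_j$ and original threshold $\Theta$, then (1) holds with

$$a_0=\sum_{j=1}^n\alpha_j-2\Theta+1,\qquad a_j=\alpha_j\quad(j\ge1).$$

Hence $N\le2(n+1)w+1$. Only the signs of the copies matter, so we may divide each copy of $-a_jL_j$ by $|a_j|$. Now take $M=2w+2$.

**Verification of Remark 2:** The set of real inputs accepted by $W$ is closed, because rejection means that at least $k$ strict inequalities hold. For $m=1$, let $C$ negate the hidden gate that tests $-z\ge0$. Then $C$ accepts exactly the $z>0$. Any $W$ that agrees with $C$ almost everywhere therefore errs at the binary input $z=0$.

# 3 Approximating Functions with Analog Output

A *soft winner-take-all gate* with $n$ inputs and a positive integer parameter $T$ has the outputs

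$$r_i=\frac{|\{j: x_i\ge x_j\}|-n/2}{T},$$

clipped to the interval $[0,1]$. We understand universal approximation in the usual sense of uniform approximation on compact sets. Once more we let 0 compete against a list of weighted sums and shift at the end.

**Theorem 2** ([Maass, 1999])**.** *Let $K\subseteq\mathbb R^m$ be compact, let $f:K\to[0,1]$ be continuous, and let $\varepsilon>0$. There is a soft winner-take-all gate, applied to positive weighted sums of $z$, whose first output satisfies $|r_1-f(z)|\le\varepsilon$ for all $z\in K$.*

**Proof of Theorem 2:** The functions $e^{u\cdot z}$ with $u\in\mathbb R^m$ span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem[2] there is a sum $g=g_1+\dots+g_s$ of functions $g_i(z)=c_ie^{u_i\cdot z}$ with $|f-g|\le\varepsilon/2$ on $K$. Choose a positive integer $T\ge2s/\varepsilon$, and then a positive integer $Q$ with $|Tg_i|\le Q$ on $K$ for all $i$.

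Each $g_i$ is a continuous monotone function of $u_i\cdot z$. So for each integer $q$ with $-Q<q\le Q$, the set $\{z: Tg_i(z)\ge q\}$ is a closed halfspace, the empty set, or $\mathbb R^m$. Write it as $\{z: L_{iq}(z)\ge0\}$ for a weighted sum $L_{iq}$. For fixed $i$ and $z\in K$, exactly $Q+\lfloor Tg_i(z)\rfloor$ of the $2Q$ numbers $L_{iq}(z)$ are nonnegative.

Give the gate the inputs $0$, $1$ and all $-L_{iq}(z)$, in this order, so that $n=2sQ+2$. Before clipping, its first output is

$$\frac{1+\sum_i\bigl(Q+\lfloor Tg_i(z)\rfloor\bigr)-(sQ+1)}{T}=\sum_{i=1}^s\frac{\lfloor Tg_i(z)\rfloor}{T}.$$

This is within $s/T\le\varepsilon/2$ of $g(z)$, hence within $\varepsilon$ of $f(z)$. Clipping cannot increase the distance to $f(z)\in[0,1]$. Adding $M(1+z_1+\dots+z_m)$ to all inputs, with $M$ large, makes the weighted sums positive. ∎

# 4 The Quadratic Lower Bound for Winner-Take-All

We now consider feedforward threshold circuits of any depth. Each gate may read the inputs and all earlier gates with arbitrary real weights, and each output bit is the output of a gate. The argument locates the hyperplanes along which the output jumps (compare the analysis of breakpoints in [Khalife et al., 2021]). Scaling up the input removes the influence of depth.

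**Theorem 3** ([Maass, 1999])**.** *Let $n\ge3$.[3] A feedforward threshold circuit that computes 1-winner-take-all for all $x\in\mathbb R^n$ with distinct coordinates has at least $\binom n2+n$ gates.*

**Proof of Theorem 3:** For a gate $g$, let $w_g\in\mathbb R^n$ be the vector of its weights on $x_1,\dots,x_n$. Call $g$ *direct* if $w_g\ne0$, and in that case put $H_g=\{x: w_g\cdot x=0\}$. Call $x$ *generic* if it has distinct coordinates and lies on no $H_g$.

Let $x$ be generic and $t>0$ large. Thresholds and contributions from earlier gates are bounded, so on input $tx$ each direct gate $g$ outputs 1 exactly when $w_g\cdot x>0$. These outputs determine those of all other gates. Since $x$ and $tx$ have the same winner, we obtain for generic $x$:

(a) The winner depends only on the signs of the numbers $w_g\cdot x$.

(b) If $b_i$ is the output of a direct gate $g$, then $b_i(x)=1\iff w_g\cdot x>0$.

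For $i\ne j$, the hyperplane $x_i=x_j$ must be one of the $H_g$. Otherwise it would contain a point that lies on no $H_g$ and at which $x_i=x_j$ exceeds all other coordinates. Near that point the signs in (a) are constant, but both $i$ and $j$ win at generic inputs, contrary to (a). Hence there are at least $\binom n2$ direct gates.

As $n\ge3$, for each $i$ there is a generic $x$ in which $x_i$ is neither largest nor smallest. Then $-x$ is generic as well, and $b_i(x)=b_i(-x)=0$. By (b), the gate that outputs $b_i$ is not direct. The $n$ output gates compute different functions, so they are $n$ further gates. ∎

# 5 Conclusions

Away from ties, a two-layer threshold circuit is a majority vote among the signs of weighted sums. A $k$-winner-take-all gate decides this vote by testing whether 0 lies in the upper half of a list. The gate sees only differences between its inputs, so the restriction to positive weights costs nothing. These observations make up the whole proof of Theorem 1.

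The soft gate reports the margin of the same vote, which leads to Theorem 2. Theorem 3 rests on a second symmetry of winner-take-all, its invariance under positive scaling.

## Footnotes

[1] Polynomial bounds on the size and weights of $W$ need no assumption on the thresholds of $C$. For a gate with binary inputs and polynomially bounded integer weights, the threshold can be rounded up and cut off to a polynomially bounded integer. Thresholds of gates with real inputs affect only the constant terms in $W$, and these can be shifted by a constant of their own.

[2] For compact $K$, every algebra of continuous real functions on $K$ that contains the constants and separates points is uniformly dense in the space of all continuous real functions on $K$. Its application to exponentials is classical; see for example [Diaconis and Shahshahani, 1984].

[3] The statement in [Maass, 1999] omits this condition, but it is needed. For $n=2$, the two gates that test $x_1\ge x_2$ and $x_2\ge x_1$ suffice.
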